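# Near-Minimax Regret for Bi-level Neural Contextual Bandits under a Category Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-level contextual bandit saves computation by opening only $B$ of $N$ arm categories per round. For neural bandits of this kind, Qi et al. (2026) give the regret bound $\widetilde O(\tilde d\sqrt T+\sqrt{T\xi_R})$, where $\tilde d$ is an effective dimension and $\xi_R$ is the error of category networks that stay near their initialization. Either term can be linear in $T$. We prove the bound
$$\widetilde O\Big(\sqrt{\tilde dT}+\|f\|\sqrt{TN/B}+\mathcal E(f)\Big)$$
for any category-level function $f$ in the neural tangent kernel (NTK) space, where the residual $\mathcal E(f)$ vanishes when $f$ fits the category rewards. A lower bound shows that the resulting rate is minimax optimal up to logarithms. The optimal algorithm takes exponential time. A polynomial-time version loses a factor of at most $O(\sqrt{N/B})$, in the first term only.

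## 1 Introduction

Neural contextual bandits balance exploration and exploitation under non-linear rewards, but they compute a gradient for every candidate arm. When arms come in categories, such as film genres, a recommender can first select a few categories from cheap summaries and then score only their arms. Qi et al. (2026) formalize this bi-level problem and propose H$_2$N-Bandit.

Their main result, Theorem 5.1, leaves two gaps. First, it is linear in $\tilde d$, whereas algorithms that score every arm achieve $\sqrt{\tilde d}$. Second, $\xi_R$ is a training error over a parameter ball of radius $Rm^{-1/4}$. By their Lemma H.3, the networks in this ball converge to the untrained ones as the width $m$ grows. The bound therefore does not show that the category level learns.

The two gaps are linked. The $\sqrt{\tilde d}$ rate relies on arm sets that are independent of past reward noise. A learned category filter creates exactly this dependence, since its labels come from the arm-level model. Our contributions are as follows.

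**Proposed Framework**: We interleave category models and arm-level estimators at increasing precision, so that no estimator's rewards influence its own inputs. Optional *scouts* find the categories on which these estimators need more data.

**Theoretical Analysis**: We recover the $\sqrt{\tilde dT}$ rate under the category budget and compete with the whole NTK space at the category level. We also prove a matching lower bound and bound the number of rounds in which the best category is missed.

## 2 Related Works

Layered elimination gives square-root dimension dependence for linear and kernel bandits (Auer, 2002; Chu et al., 2011; Valko et al., 2013). Kassraie & Krause (2022) and Salgia et al. (2022) use it to improve the $\tilde d\sqrt T$ rate of Zhou et al. (2020). These methods score all arms. Jin (2026) shows that adaptive arm sets can force regret $\Omega(d^{3/4}\sqrt T)$ in dimension $d$, so their guarantees do not carry over to an arbitrary learned filter.

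Among hierarchical methods, Hong et al. (2022) assume a known prior, and Sen et al. (2021) assume given routing functions. Hron et al. (2021) split two-stage regret into retrieval and ranking parts, as we do. A factor $\sqrt{N/B}$ also appears in prediction with limited advice (Seldin et al., 2014).

Several of our tools are borrowed. Estimators that either answer accurately or request a sample follow Li et al. (2008). The category updates use the perceptron argument (Novikoff, 1962). Probing at rates inverse to the gap follows Abe & Long (1999). Experts indexed by lists of updates go back to Ben-David et al. (2009), and the repair sequences of Jin (2026) are closest to ours. We weight them multiplicatively, as in Littlestone & Warmuth (1994). Our addition is to use such experts to locate the errors of a category model without reading that model.

## 3 Problem Definition

Let $T\ge2$ and $1\le B\le N$. Round $t\in[T]$ offers a nonempty set of categories $\mathcal C_t\subseteq[N]$. Category $c$ contains a nonempty collection $\mathcal X_{c,t}$ of unit vectors in $\mathbb R^d$. There are at most $K$ arms per round. Categories may overlap and contexts may repeat.

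The learner sees a unit vector $\nu_{c,t}$ for each category. Our upper bounds allow any such representation. Our lower bound uses that of Qi et al.,
$$\nu_{c,t}=[\operatorname{Mean}(\mathcal X_{c,t});\operatorname{Std}(\mathcal X_{c,t})],\tag{1}$$
with coordinatewise population standard deviations.

The learner opens at most $B$ categories, sees their arms, and plays one of them, $x_t$. Its reward is $h_A(x_t)\in[0,1]$ plus centered $\alpha$-sub-Gaussian noise, independent across rounds. The categories and arms are fixed in advance. Conditioning covers the case in which they are drawn independently of the learner and the noise.

**Learning Objective.** With $h_t^*$ the largest mean reward among all arms of round $t$, we minimize $R(T)=\sum_t(h_t^*-h_A(x_t))$.

**Category Reward Formulation.** The reward of a category is $h_{c,t}=\max_{x\in\mathcal X_{c,t}}h_A(x)$, which is never observed directly. Let $c_t^*$ be a maximizer. The learner has an initial scorer $f_0$ with values in $[0,1]$, such as a clipped untrained network or zero.

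**Notation.** $C$ denotes absolute constants, and ties are broken in a fixed order. For $\delta\in(0,1)$ and networks with $L$ hidden layers, put
$$H=\lceil\log_2T\rceil,\quad \varepsilon_k=2^{-k},\quad G^2=L+2,\quad \Lambda=\log(20H^2TKN/\delta),$$
$$b=\max\{1,B-2\},\qquad \rho=N/b\le3N/B .$$

## 4 Proposed Framework

**Overview.** Each level uses a ReLU network of width $m$, initialized as in Arora et al. (2019) and trained in linearized form. Write $\phi(x)$ and $\psi(\nu)$ for the arm and category network gradients at initialization. There are $H$ category models $F_k$, and model $k$ gets its labels from an arm-level *evaluator* $k$. A separate *player* handles the rounds in which no evaluator collects a sample.

Set $p_k=1$ if $B\ge3$. If $B\le2$, set $p_k=\min\{1,\bar\varepsilon/\varepsilon_k\}$ for a parameter $\bar\varepsilon>0$. The remaining terms in Algorithm 1 are defined in the next two subsections.

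**Algorithm 1** (Bi-level Layered Neural Bandit). In each round $t$:

1. Compute the active sets $\mathcal A_1\supseteq\dots\supseteq\mathcal A_{H+1}$, the leader and the anchor.
2. Draw $(k,j)$ uniformly from $[H]^2$. The mode is *uniform* with probability $p_k/2$, *guided* with probability $p_k/2$, and *idle* otherwise.
3. Form the probe set $\mathcal P$. In uniform mode, intersect $\mathcal A_k$ with a uniformly random $b$-subset of $[N]$. In guided mode, draw one category from scout $(k,j)$. In idle mode, or in guided mode without scouts, take $\mathcal P=\emptyset$.
4. Open $\mathcal P$. Open the anchor if $B\ge2$. Open the leader if $B\ge3$ or $\mathcal P=\emptyset$.
5. Run evaluator $k$ on $\mathcal X[c]$ for each $c\in\mathcal P$. If some run stalls at layer $j$, play the arm it names and store the observation in that layer.
6. Otherwise run the player on all opened arms. If it stalls, play the named arm and store the observation in the stalling layer. If not, play a survivor.
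7. In uniform mode, use the runs of step 5 to update scout $(k,j)$, and correct $F_k$ once if some $c\in\mathcal P$ refutes it.

### 4.1 First Level: Category-level Recommendation

**Category Selection.** The *anchor* $c_t^0$ maximizes $f_0(\nu_{c,t})$. The *bundle* of $c$ is $\{c,c_t^0\}$ if $B\ge2$, and $\{c\}$ if $B=1$. Suppressing $t$, let $\mathcal X[c]$ be the arms of the bundle and $h[c]$ their largest mean reward. For a scorer $F$, let $F[c]$ be its maximum over the bundle.

Model $k$ is $F_k=f_0+\langle\theta_k,\psi(\cdot)\rangle$, initially with $\theta_k=0$. Set $\mathcal A_1=\mathcal C_t$ and
$$\mathcal A_{k+1}=\Big\{c\in\mathcal A_k:\ F_k(\nu_c)\ge\max_{c'\in\mathcal A_k}F_k(\nu_{c'})-16\varepsilon_k\Big\}.$$
The *leader* is the first element of $\mathcal A_{H+1}$.

**Model Training.** Suppose evaluator $k$ does not stall on $\mathcal X[c]$, and returns survivors $Z$ with estimates $\mu$. Category $c$ *refutes* $F_k$ with sign $\chi$ in two cases:

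- $\chi=-1$, if $F_k(\nu_c)>\max_Z\mu+3\varepsilon_k$;
- $\chi=+1$, if $F_k(\nu_c)<\mu(x)-3\varepsilon_k$ for some $x\in Z\cap\mathcal X_{c,t}$.

A *correction* adds $\eta_k\chi\psi(\nu_c)$ to $\theta_k$, where $\eta_k=\varepsilon_k/G^2$.

**Scouts.** A *script* $\omega$ is a list of at most $2T$ entries $(\tau,c,\chi,i)\in[T]\times[N]\times\{\pm1\}\times\{1,2\}$. Entries with $c\notin\mathcal C_\tau$ are ignored. At level $k$ and round $t$, a script defines two scorers of the form
$$f_0+\eta_k\sum\chi\,\langle\psi(\nu_{c,\tau}),\psi(\cdot)\rangle .$$
The scorer $F'$ sums over entries with $i=1$ and $\tau<t$. The scorer $F''$ sums over entries with $i=2$ and $\tau\le t$. Call $c\in\mathcal A_k$ *suspicious* if either
$$F'(\nu_c)>F''[c]+6\varepsilon_k,\tag{2}$$
or
$$F'(\nu_c)<F''(\nu_c)-6\varepsilon_k\quad\text{and}\quad F''(\nu_c)\ge F''[c]-4\varepsilon_k .\tag{3}$$
The script's choice $\pi_t^\omega$ is the first suspicious category, or the first element of $\mathcal A_k$ if there is none.

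Scout $(k,j)$ gives script $\omega$ initial weight $P(\omega)=\frac12(8TN)^{-|\omega|}$. These weights sum to at most one. A guided draw samples a script in proportion to its current weight and returns its choice. An update doubles the weight of every script whose choice was probed and stalled at layer $j$.

### 4.2 Second Level: Arm-level Recommendation

**Arm Reward Estimation.** A *layer* stores observations $(x_\tau,r_\tau)$. Given $\lambda>0$, it computes
$$\Sigma=\lambda I+\sum_\tau\phi(x_\tau)\phi(x_\tau)^\top,\quad \mu(x)=\phi(x)^\top\Sigma^{-1}\sum_\tau\phi(x_\tau)r_\tau,\quad w(x)=\beta\|\phi(x)\|_{\Sigma^{-1}}.$$
Here $\beta=1+3\sqrt\lambda S+\alpha\sqrt{2\Lambda}$, with $S$ from Assumption 1 below.

**Arm Selection.** Evaluator $k$ has $k$ layers and the player has $H$. No layers are shared. A run on an arm set $Z_1$ visits layers $j=1,2,\dots$ in order. If some $x\in Z_j$ has $w_j(x)>\varepsilon_j$, the run *stalls at $j$* and names the first such arm. Otherwise it continues with
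$$Z_{j+1}=\{x\in Z_j:\ \mu_j(x)\ge\max\nolimits_{Z_j}\mu_j-6\varepsilon_j\}.$$
If it passes its last layer $j$ without stalling, it returns the *survivors* $Z_j$ and the estimates $\mu_j$.

**Remark 1** (Recommendation Complexity). At most $B$ categories are opened. Without scouts, a round uses $O(\log T)$ scores per category and per arm of the opened bundles, and the algorithm runs in polynomial time. Scouts inspect no further arms, but they maintain exponentially many weights.

## 5 Theoretical Analysis

**Theoretical Contributions.** *First*, the layers can be ordered so that the inputs of each depend only on the noise of earlier ones. This keeps $\tilde d$ out of $\beta$. *Second*, every correction is certified by a confidence bound, so no category-level effective dimension appears. *Third*, in hindsight one short script reproduces both $F_k$ and an approximation of the true category rewards. The scouts compete with this script, which removes $N/B$ from the arm-level term.

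### 5.1 Preliminaries for Theoretical Analysis

**Definition 1** (NTK). For unit vectors with Gram matrix $\mathbf U$, let $\mathbf M^0=\mathbf\Psi^0=\mathbf U$ and define, entrywise,
$$\dot{\mathbf\Psi}^l=\tfrac12+\tfrac1\pi\arcsin\mathbf\Psi^{l-1},\quad \mathbf\Psi^l=\mathbf\Psi^{l-1}\dot{\mathbf\Psi}^l+\tfrac1\pi\sqrt{1-(\mathbf\Psi^{l-1})^2},\quad \mathbf M^l=\mathbf M^{l-1}\dot{\mathbf\Psi}^l+\mathbf\Psi^l.$$
The NTK matrix is $\mathbf M=\mathbf M^L$. The norm $\|f\|$ of a function refers to the associated reproducing kernel Hilbert space.

**Definition 2** (Information Gain of Played Arms). Let $\gamma_n$ be the largest value of $\log\det(I+\mathbf M/\lambda)$ over subsequences of $x_1,\dots,x_T$ of length at most $n$. Put $\Gamma_n=2\beta^2(\gamma_n+1)$.

Qi et al. define $\tilde d$ from $(\mathbf M^L+\mathbf\Psi^L)/2\succeq\mathbf M/2$ on $3T$ arms that include the played ones. Hence $\gamma_T\le2\tilde d\log(1+TK/\lambda)$.

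**Assumption 1.** On every sequence containing one arm from each round, $h_A$ agrees with some function of NTK norm at most $S$.

**Definition 3** (Residuals). For a function $f$, let $\mathcal E(f)$ be the sum of the $T$ largest values of $|f_0(\nu_{c,t})+f(\nu_{c,t})-h_{c,t}|$ over all pairs $(c,t)$. Also let
$$\xi_0=\sum_t\Big[(f_0(\nu_{c_t^*,t})-h_t^*)^2+(f_0(\nu_{c_t^0,t})-h_{c_t^0,t})^2\Big].$$

The quantity $\xi_0$ is the counterpart of $\xi_R$ in the wide-network limit, with true category rewards in place of the pseudo-rewards of H$_2$N-Bandit.

### 5.2 Regret Analysis

**Theorem 5.1.** *Suppose Assumption 1 holds and $m\ge\operatorname{poly}(L)\,T^8\max\{1,\lambda^{-4}\}\Lambda$. Fix any $f$ of finite NTK norm, and put*
$$Q=\Gamma^\star+\rho G^2\|f\|^2,\qquad \Gamma^\star=\begin{cases}\Gamma_T&\text{with scouts},\\ \rho\,\Gamma_{\lceil T/\rho\rceil}&\text{without scouts}.\end{cases}$$
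*If $B\ge3$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(T)\le C\Lambda\sqrt{T\Gamma_T}+\min\Big\{\sqrt{2T\xi_0},\ \ C\Lambda^6\big(\sqrt{TQ}+\rho+\mathcal E(f)\big)\Big\}.$$
*If $B\le2$, the same holds with $\sqrt{TQ}+\rho$ replaced by $T\bar\varepsilon+(Q+\rho)/\bar\varepsilon$. The first entry of the minimum is omitted when $B=1$.*

The proof is in Appendix A. For $B\ge3$, the algorithm needs no knowledge of $f$, $\mathcal E(f)$ or $\tilde d$. For $B\le2$, taking $\bar\varepsilon^2T$ to be an upper bound on $Q+\rho$ gives the corresponding square-root rate. The theorem improves on Theorem 5.1 of Qi et al. in three ways.

*Arm level.* For $B\ge2$, the first entry gives $\widetilde O(\sqrt{\tilde dT})+\sqrt{2T\xi_0}$ in polynomial time. This saves a factor $\sqrt{\tilde d}$ and involves no factor $N/B$.

*Category level.* The second entry does not require a good initial scorer. For example, $\gamma_n=\widetilde O(n^{1-1/d})$ on the sphere (Kassraie & Krause, 2022, Theorem 3.1). At this growth rate, $\tilde d\sqrt T$ is vacuous for all $d\ge2$. When $\mathcal E(f)=0$ and $\rho\le T$, our polynomial-time bound is
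$$\widetilde O\big(\rho^{1/(2d)}\,T^{1-1/(2d)}+\|f\|\sqrt{\rho T}\big).$$
Scouts remove the factor $\rho^{1/(2d)}$.

*Width.* The required width is logarithmic in $K$ and does not involve a minimum NTK eigenvalue.

The next result shows that both main terms are necessary. Let $\mathcal I(D,S_C)$ be the class of instances, in any dimension, with the following properties: $\alpha=S=1$; the representation is (1); there are at most $D$ distinct arm contexts and $K\le ND$; and $h_{c,t}=f(\nu_{c,t})$ for some $\|f\|\le S_C$.

**Theorem 5.2.** *Fix $L$. Suppose $B\le N/2$, $S_C\ge1$, $D\ge16\log(TN)+6$ and $T\ge\max\{D^2,S_C^2N/B\}$. The minimax expected regret over $\mathcal I(D,S_C)$ is*
$$\widetilde\Theta\big(\sqrt{DT}+S_C\sqrt{TN/B}\big).$$

The proof is in Appendix E.

### 5.3 Category-level Recommendation Analysis

**Theorem 5.3.** *In Theorem 5.1, let $B\ge3$ and $\mathcal E(f)=0$. Suppose every suboptimal category has $h_t^*-h_{c,t}\ge\zeta>0$. With probability at least $1-\delta$, an optimal category is opened in all but $C\Lambda^5(Q/\zeta^2+\rho/\zeta)$ rounds.*

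The proof is in Appendix B. This count is linear in $\tilde d$ and holds for arbitrary context sequences. Theorem 5.2 of Qi et al. instead bounds the time of the last miss, assumes i.i.d. contexts, and is quadratic in $\tilde d$.

## 6 Conclusion

Up to logarithms, the minimax price of opening only $B$ of $N$ categories is an additive $S_C\sqrt{TN/B}$. We do not know whether a polynomial-time algorithm can avoid all dependence on $N/B$ in the arm-level term. Our results concern linearized networks, and we have not evaluated the algorithm empirically.

## A Proof of the Cumulative Regret Bound (Theorem 5.1)

**Good event.** Let $V_t\in[0,z]$ be adapted, with conditional means $\bar V_t$. Each of the inequalities
$$\sum_tV_t\le2\sum_t\bar V_t+zu,\qquad \sum_t\bar V_t\le2\sum_tV_t+2zu\tag{4}$$
fails with probability at most $e^{-u}$. Indeed, convexity bounds the conditional mean of $e^{\pm V_t/z}$ by $\exp((e^{\pm1}-1)\bar V_t/z)$, and Markov's inequality applies to the resulting supermartingales. We take $u=\Lambda$ unless stated otherwise.

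Condition on an initialization satisfying Lemma D.1, which has probability at least $1-\delta/2$. All uses of (4) together fail with probability at most $6H^2e^{-\Lambda}$. Lemma D.2 fails with probability at most $4H^2TKe^{-\Lambda}$. These two sum to at most $\delta/2$, and we assume that none of the failures occurs.

**Arm-level error.** Let $Y_t$ be the input of the run that produced $x_t$. Then
$$R(T)=\sum_t\big(\max\nolimits_{Y_t}h_A-h_A(x_t)\big)+\sum_t\big(h_t^*-\max\nolimits_{Y_t}h_A\big).\tag{5}$$
There are at most $2H^2$ layers, and their final sizes sum to at most $T$. By Lemma D.3(ii), a layer of index $j$ and size $n$ has $n\varepsilon_j\le\sqrt{n\Gamma_T}$. Cauchy–Schwarz gives
$$\sum_{\text{layers}}n\varepsilon_j\le H\sqrt{2T\Gamma_T}.\tag{6}$$
By Lemma D.3(i), the first sum in (5) is at most $16H\sqrt{2T\Gamma_T}+16T\varepsilon_H\le C\Lambda\sqrt{T\Gamma_T}$.

**First entry of the minimum.** If $B\ge2$, then $Y_t$ contains the anchor's arms. Since the anchor maximizes $f_0$,
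$$h_t^*-\max\nolimits_{Y_t}h_A\le\big(h_t^*-f_0(\nu_{c_t^*,t})\big)+\big(f_0(\nu_{c_t^0,t})-h_{c_t^0,t}\big).$$
The sum over $t$ is at most $\sqrt{2T\xi_0}$.

**Second entry of the minimum.** Call model $k$ *accurate* in round $t$ if both of the following hold:

- $F_k(\nu_c)\le h[c]+8\varepsilon_k$ for all $c\in\mathcal A_k$;
- $F_k(\nu_{c_t^*})\ge h_t^*-8\varepsilon_k$, if $c_t^*\in\mathcal A_k$.

Let $I_k$ be the number of rounds in which model $k$ is inaccurate. Let $u_t$ be the first inaccurate level in round $t$, or $H+1$ if there is none.

Suppose $c_t^*\in\mathcal A_k$ and model $k$ is accurate. Then $\max_{\mathcal A_k}F_k\le h_t^*+8\varepsilon_k$, so $c_t^*\in\mathcal A_{k+1}$. Moreover, every $c\in\mathcal A_{k+1}$ has $F_k(\nu_c)\ge h_t^*-24\varepsilon_k$, and hence $h[c]\ge h_t^*-32\varepsilon_k$. By induction and nesting,
$$h_t^*-h[c]\le64\max\{\varepsilon_k,\varepsilon_{u_t}\}\qquad(c\in\mathcal A_k,\ k\le H+1).\tag{7}$$

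The $t$-th term of the second sum in (5) is therefore at most $64\varepsilon_{u_t}$ plus an excess. There are three cases.

- The player acts and the leader is open. The excess is zero.
- Evaluator $k$ stores a sample in layer $j\le k$. The excess is at most $64\varepsilon_j$, and (6) bounds the total.
- The player acts without the leader. Then $B\le2$, the round is not idle, and the excess is at most $64\varepsilon_k$. Since $p_k\varepsilon_k\le\bar\varepsilon$, (4) bounds the total by $64(2T\bar\varepsilon+\Lambda)$.

It remains to bound $\sum_t\varepsilon_{u_t}$. Put $\bar{\mathcal E}=\mathcal E(f)+\|f\|$ and $\varepsilon_*=\sqrt{Q/T}+\bar{\mathcal E}/T$, adding $\bar\varepsilon$ to $\varepsilon_*$ if $B\le2$. Since $\varepsilon_*>\varepsilon_{H+1}$,
$$\sum_t\varepsilon_{u_t}\le T\varepsilon_*+\sum_{k:\,\varepsilon_k>\varepsilon_*}\varepsilon_kI_k .$$
Lemma C.1 applies to each of these at most $H\le2\Lambda$ terms. It bounds each by $C\Lambda^5(\bar{\mathcal E}+\rho+\sqrt{TQ})$ if $B\ge3$, and by $C\Lambda^5(\bar{\mathcal E}+(\rho+Q)/\bar\varepsilon)$ if $B\le2$. Finally, $\|f\|\le\sqrt{TQ}\le T\bar\varepsilon+Q/\bar\varepsilon$, which completes the proof. ∎

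## B Guarantee for Opening an Optimal Category (Theorem 5.3)

Here $\bar{\mathcal E}=\|f\|\le Q$ and $\varepsilon_*\le2\sqrt{Q/T}$. If $\zeta<64\varepsilon_*$, the claimed bound exceeds $T$.

Otherwise, apply (7) to the leader, whose bundle is open. A round with no optimal category open has $\varepsilon_{u_t}\ge\zeta/64\ge\varepsilon_*$. The number of such rounds is at most $\sum_{k:\varepsilon_k\ge\zeta/64}I_k$. Lemma C.1 gives $I_k\le C\Lambda^5(\rho/\varepsilon_k+Q/\varepsilon_k^2)$, and summing the geometric series proves the claim. ∎

## C Bounding Errors of the Category-level Models

Fix $k\le H$. Write $\varepsilon=\varepsilon_k$, $\eta=\eta_k$, $S_C=\|f\|$ and $s=p_k/(2H^2)$. For each $j$, the uniform and guided modes with index $(k,j)$ each have probability $s$.

**Lemma C.1.** *If $\varepsilon\ge\max\{\bar{\mathcal E}/T,\ GS_C/\sqrt T\}$, then*
$$\varepsilon I_k\le C\Lambda^5\Big(\bar{\mathcal E}+\frac{\rho+Q/\varepsilon}{p_k}\Big).$$

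**Proof.** *Step 1: the comparator.* Lemma D.1 gives $\theta^*$ with $\|\theta^*\|\le S_C$ such that $F^*=f_0+\langle\theta^*,\psi\rangle$ is within $S_C/T$ of $f_0+f$ on all representations. Put $e_{c,t}=|F^*(\nu_{c,t})-h_{c,t}|$, so that $e_{c,t}\le1+GS_C$.

The $T$ largest residuals $e_{c,t}$ sum to at most $\bar{\mathcal E}\le T\varepsilon$. Call a residual *large* if it exceeds $\varepsilon$. There are fewer than $T$ large residuals, so their sum is at most $\bar{\mathcal E}$.

*Step 2: the number $U$ of corrections.* Suppose $c$ refutes $F_k$ with sign $\chi$. By Lemma D.3(i), the best arm of $\mathcal X[c]$ survives, and all survivors are estimated within $\varepsilon$. In both refutation cases, this gives $\chi(h_{c,t}-F_k(\nu_c))>2\varepsilon$.

A correction therefore decreases $\|\theta_k-\theta^*\|^2$ by at least
$$2\eta(2\varepsilon-e_{c,t})-\eta^2G^2\ \ge\ \frac{\varepsilon}{G^2}\big(\varepsilon-2e_{c,t}\mathbf 1\{e_{c,t}>\varepsilon\}\big).$$
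A given category is used for a correction with conditional probability at most $Hs/\rho$. By (4), the large residuals at corrections sum to at most $2Hs\bar{\mathcal E}/\rho+(1+GS_C)\Lambda$. Telescoping, and using $2GS_C\le1+G^2S_C^2/\varepsilon$, we obtain
$$\varepsilon U\le4Hs\bar{\mathcal E}/\rho+3\Lambda(1+G^2S_C^2/\varepsilon).\tag{8}$$

*Step 3: a short script.* For the analysis, start a scorer $\widetilde F$ at $f_0$. At the beginning of each round, while some $c\in\mathcal C_t$ has $|\widetilde F(\nu_c)-F^*(\nu_c)|>\varepsilon$, apply a correction of step $\eta$ at $c$ towards $F^*$.

Each such step decreases the squared parameter distance to $\theta^*$ by at least $2\eta\varepsilon-\eta^2G^2=\varepsilon^2/G^2$. So there are at most $G^2S_C^2/\varepsilon^2\le T$ steps in total.

Let $\omega$ list the corrections of $F_k$ with $i=1$ and those of $\widetilde F$ with $i=2$. Then $F'=F_k$ and $F''=\widetilde F$ in every round, and
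$$|\omega|\le U+G^2S_C^2/\varepsilon^2\le2T.$$

*Step 4: the script exposes inaccuracy.* Consider an inaccurate round with no large residual. Then $|\widetilde F(\nu_c)-h_{c,t}|\le2\varepsilon$ for all $c\in\mathcal C_t$.

If the first accuracy condition fails at $c$, then $c$ satisfies (2). If the second fails, then $c_t^*$ satisfies (3). Hence the script's choice $c=\pi_t^\omega$ is suspicious. Suppose evaluator $k$ would not stall on $\mathcal X[c]$.

- Under (2), $F_k(\nu_c)>h[c]+4\varepsilon\ge\max_Z\mu+3\varepsilon$.
- Under (3), $h_{c,t}\ge h[c]-8\varepsilon$, so the best arm $x$ of $c$ survives by Lemma D.3(i). Also $F_k(\nu_c)<h_{c,t}-4\varepsilon\le\mu(x)-3\varepsilon$.

In both cases $c$ would refute $F_k$.

*Step 5: counting.* Every inaccurate round is thus of one of three types.

(a) It has a large residual. There are at most $\bar{\mathcal E}/\varepsilon$ such rounds.

(b) Evaluator $k$ would stall on the bundle of $\pi_t^\omega$. Summing Lemma C.2 over $j\le k$ bounds their number by $(C/s)\big(\Gamma^\star/\varepsilon^2+H\rho\Lambda(|\omega|+1)\big)$.

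(c) Some $c\in\mathcal A_k$ would refute $F_k$. This event is determined before the round's draws, and a correction then occurs with probability at least $s/\rho$. By (4), there are at most $2\rho(U+\Lambda)/s$ such rounds.

Altogether,
$$I_k\le\frac{\bar{\mathcal E}}{\varepsilon}+\frac Cs\Big[\frac{\Gamma^\star}{\varepsilon^2}+H\rho\Lambda\Big(U+\frac{G^2S_C^2}{\varepsilon^2}+1\Big)\Big].$$
Substituting (8), $1/s=2H^2/p_k$ and $H\le2\Lambda$ proves the lemma. ∎

For $j\le k$, let $y_t(c)=1$ if $c\in\mathcal A_k$ and evaluator $k$ would stall at layer $j$ on $\mathcal X[c]$. Let $y_t(c)=0$ otherwise. These values are determined before the draws of round $t$.

**Lemma C.2.** *Simultaneously for all scripts $\omega$,*
$$s\sum_ty_t(\pi_t^\omega)\le12\,\Gamma^\star/\varepsilon_j^2+22\rho\Lambda(|\omega|+1).$$

**Proof.** Let $n$ be the final size of layer $j$ of evaluator $k$.

*Without scouts.* Whenever $\max_cy_t(c)=1$, this layer gains a sample with probability at least $s/\rho$. By (4),
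$$s\sum_t\max_cy_t(c)\le2\rho(n+\Lambda).$$
The left side is at most $T$, so we may replace $n$ by $\min\{n,\lceil T/\rho\rceil\}$. Lemma D.3(ii) then gives the claim.

*With scouts.* Let $\bar y_t$ be the mean of $y_t$ under the scout's current distribution. A guided draw adds a sample with probability $s\bar y_t$, so (4) gives $s\sum_t\bar y_t\le2n+2\Lambda$.

In round $t$, the scout's total weight is multiplied by $1+V_t$, where $V_t\in[0,1]$ is the fraction of weight that is doubled. Its conditional mean is $s\bar y_t/\rho$. Thus (4) gives $\sum_tV_t\le4n/\rho+5\Lambda$.

Let $d_\omega$ be the number of doublings of $\omega$, and put $\ell_\omega=\log(1/P(\omega))\le\Lambda(|\omega|+1)$. A script's weight is at most the total weight, so
$$d_\omega\log2\le\ell_\omega+4n/\rho+5\Lambda .$$
Script $\omega$ is doubled with conditional probability $sy_t(\pi_t^\omega)/\rho$. Apply (4) to each script with $u=\Lambda+\ell_\omega$. The total failure probability is at most $e^{-\Lambda}$, and
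$$\frac s\rho\sum_ty_t(\pi_t^\omega)\le2d_\omega+2\Lambda+2\ell_\omega\le\frac{12n}\rho+5\ell_\omega+17\Lambda .$$
Finally, $n\le\Gamma_T/\varepsilon_j^2$ by Lemma D.3(ii). ∎

## D Bounding Errors of the Arm-level Models

Put $\kappa=\min\{1,\lambda\}/(2G^2T^2)$.

**Lemma D.1.** *With probability at least $1-\delta/2$, the Gram matrices of $\phi$ on all arms and of $\psi$ on all representations are entrywise within $\kappa$ of their NTK matrices. On this event:*

*(i) all squared feature norms lie in $[1,G^2]$;*

*(ii) on any subset of the arms or of the representations, a function of NTK norm at most $r$ is uniformly within $r\sqrt\kappa$ of a linear function of the features with parameter norm at most $r$.*

**Proof.** Theorem 3.1 of Arora et al. (2019) states the following for two inputs of norm at most one. If $m\ge\operatorname{poly}(L)\epsilon^{-4}\log(L/\delta')$, then with probability at least $1-\delta'$ their gradient inner product is within $(L+1)\epsilon$ of the NTK. Take $\epsilon=\kappa/(L+1)$ and a union bound over pairs. Part (i) follows because the NTK diagonal equals $L+1$.

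For (ii), let $v$ be the vector of function values and $\Phi$ the feature matrix. We have $a^\top v\le r\sqrt{a^\top\mathbf Ma}$ for every $a$. By the minimax theorem,
$$\min_{\|\theta\|\le r}\|v-\Phi\theta\|_\infty=\max_{\|a\|_1\le1}\big(a^\top v-r\|\Phi^\top a\|\big)\le r\max_{\|a\|_1\le1}\sqrt{|a^\top(\mathbf M-\Phi\Phi^\top)a|}\le r\sqrt\kappa.\qquad∎$$

**Lemma D.2.** *With probability at least $1-4H^2TKe^{-\Lambda}$, we have $|\mu(x)-h_A(x)|\le w(x)$ for every layer, every round, and every arm $x$ of that round.*

**Proof.** *Independence.* Give each layer its own independent copy of all noise variables, and let a stored reward use the copy of its layer. The destination of a reward is decided before it is seen, and unstored rewards are never used. So the law of the run is unchanged.

Fix the algorithm's random draws, implementing each guided draw by inverse transform from one uniform variable. Order the layers as evaluator $1$, …, evaluator $H$, player, each by increasing $j$. We claim that the rounds and arms stored in a layer are determined by the noise copies of earlier layers.

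Consider layer $j$ of evaluator $k$, and assume the claim for earlier layers. Their entire contents are then determined by those copies. By induction on $i<k$, so are the trajectories of $F_i$ and $\mathcal A_{i+1}$, because $F_i$ is trained only from $\mathcal A_i$ and evaluator $i$.

Whether evaluator $k$ stalls at $j$, and on which arm, depends only on earlier layers and on the *arms* stored in layer $j$. Scout $(k,j)$ uses only these stalls, the sets $\mathcal A_k$, and fixed data. In particular, it never reads $F_k$. Induction on $t$ now proves the claim for this layer.

The rounds and arm sets passed to the player do not depend on the player's rewards. The same argument therefore covers its layers.

*Confidence.* Fix a layer, a round and an arm $x$, and condition on the earlier copies. Put $\sigma=\|\phi(x)\|_{\Sigma^{-1}}$. Then $\mu(x)=\sum_\tau a_\tau r_\tau$, where the coefficients $a_\tau=\phi(x)^\top\Sigma^{-1}\phi(x_\tau)$ are now fixed and satisfy $\|a\|_2\le\sigma$. The noise contributes at most $\alpha\sqrt{2\Lambda}\,\sigma$, except with probability $2e^{-\Lambda}$.

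The stored arms and $x$ come from distinct rounds. Assumption 1 and Lemma D.1(ii) give $\theta$ with $\|\theta\|\le S$ that fits $h_A$ on them within $S\sqrt\kappa$. Hence
$$\Big|\sum_\tau a_\tau h_A(x_\tau)-h_A(x)\Big|\le\lambda|\phi(x)^\top\Sigma^{-1}\theta|+S\sqrt{\kappa T}\,\sigma+S\sqrt\kappa\le3\sqrt\lambda S\sigma .$$
Here we used $\kappa T\le\lambda$ and $\sigma^2\ge1/(\lambda+TG^2)\ge\kappa/\lambda$. A union bound over at most $2H^2TK$ triples completes the proof. ∎

**Lemma D.3.** *(i) Consider a run that reaches layer $j$, and measure gaps from the best arm of its input. The set $Z_j$ contains every input arm of gap at most $8\varepsilon_j$, and only arms of gap at most $16\varepsilon_j$. If the run does not stall at $j$, then $|\mu_j-h_A|\le\varepsilon_j$ on $Z_j$.*

*(ii) If a layer of index $j$ stores at least $n$ samples, then $n\varepsilon_j^2\le\Gamma_n$.*

**Proof.** (i) The last assertion follows from Lemma D.2. The others hold for $j=1$. Suppose they hold at $j$ and the run does not stall there. Then $\max_{Z_j}\mu_j$ is within $\varepsilon_j$ of the best mean reward. An arm of gap at most $4\varepsilon_j=8\varepsilon_{j+1}$ has an estimate within $6\varepsilon_j$ of this maximum, so it is kept. Any kept arm has gap at most $8\varepsilon_j=16\varepsilon_{j+1}$.

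(ii) Each stored sample multiplies $\det\Sigma$ by at least $1+\varepsilon_j^2/\beta^2$. On the first $n$ samples, $\Phi\Phi^\top\preceq\mathbf M+n\kappa I$. Therefore
$$\frac{n\varepsilon_j^2}{2\beta^2}\le\log\det(I+\Phi\Phi^\top/\lambda)\le\gamma_n+\frac{n^2\kappa}{\lambda}\le\gamma_n+1.\qquad∎$$

## E Proof of the Minimax Rate (Theorem 5.2)

**Upper bound.** Apply Theorem 5.1 with scouts, $f_0=0$, $\lambda=1$ and $\delta=1/T$. Here $\mathcal E(f)=0$ and $\gamma_T\le D\log(1+TG^2)$. Also $\rho\le3S_C\sqrt{TN/B}$, since $N/B\le T$. For $B\le2$, tune $\bar\varepsilon$ from $D$ and $S_C$.

**An interpolation bound.** Take at most $TN$ unit vectors with pairwise inner products in $[0,7/8]$. The power series of $\arcsin$ has nonnegative coefficients, so $\dot{\mathbf\Psi}^l\succeq\frac12\mathbf 1\mathbf 1^\top$. With $\circ$ denoting the entrywise product, the Schur product theorem gives
$$\mathbf M\succeq\frac{2^{1-L}}\pi\,\mathbf U\circ\arcsin\mathbf U=\frac{2^{1-L}}\pi\sum_{i\ge0}\frac{\binom{2i}{i}}{4^i(2i+1)}\,\mathbf U^{\circ(2i+2)} .$$
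The coefficients are of order $i^{-3/2}$. For $i\ge C\log(2TN)$, diagonal dominance gives $\mathbf U^{\circ(2i+2)}\succeq I/2$. Hence $\mathbf M\succeq\lambda_*I$, where
$$\lambda_*=\frac{2^{-L}}{C\sqrt{\log(2TN)}}\le1 .$$
Any values $v$ on these points can thus be interpolated with NTK norm at most $\|v\|_2/\sqrt{\lambda_*}$.

**The category-level term.** Let $q=\lceil8\log(TN)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ covers at most a fraction $e^{-q/8}$ of $\{0,1\}^q$. Greedy packing therefore gives $TN$ words at pairwise distance at least $q/4$.

Take orthonormal vectors $g_1,\dots,g_4$ and $z_{i,a}$, for $i\in[q]$ and $a\in\{0,1\}$. A category with word $(a_1,\dots,a_q)$ contains the arms $z_{i,a_i}$ and two further arms:

- a *special* category has $(g_1+g_2)/\sqrt2$ and $(g_3+g_4)/\sqrt2$;
- an *ordinary* category has $(g_1+g_3)/\sqrt2$ and $(g_2+g_4)/\sqrt2$.

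There are at most $2q+4\le D$ distinct contexts. For a given word, the two types have the same coordinatewise means and standard deviations, so (1) does not distinguish them. Representations of words at distance $r\ge q/4$ have inner product $1-r/(q+2)\in[0,7/8]$.

Put $\tau=\lfloor N/(2B)\rfloor\ge N/(4B)$ and $n=\lceil T/\tau\rceil$. The hypotheses give $S_C^2\le n\le2T/\tau$. Split time into $n$ blocks of length at most $\tau$. Each block repeats $N$ categories with fresh words. One of them, chosen uniformly and independently across blocks, is special.

Give $(g_1+g_2)/\sqrt2$ the mean reward $\Delta=S_C\sqrt{\lambda_*/n}$, and give all other arms mean zero. By interpolation, the arm rewards have norm at most $1$ and the category rewards have norm at most $S_C$. So the instance belongs to $\mathcal I(D,S_C)$.

Until the special category of a block is opened, the observations do not depend on which unopened category it is. At most $\tau B\le N/2$ categories are opened in the block. The special one is therefore missed throughout with probability at least $1/2$. Consequently,
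$$\mathbb E R(T)\ge T\Delta/2\ge C^{-1}S_C\sqrt{\lambda_*TN/B}.$$

**The arm-level term.** We use the block construction of Chu et al. (2011). Split time into $D'=\lfloor D/2\rfloor$ blocks of length at most $2T/D'$. Each block offers a single category containing two fresh orthonormal arms. A uniformly random one has mean $\Delta=\sqrt{\lambda_*D'/(2T)}$, and the other has mean zero. The noise is standard Gaussian.

The representations of different blocks are orthonormal. Both reward functions have squared norm at most $D'\Delta^2/\lambda_*\le1$, so this instance also belongs to $\mathcal I(D,S_C)$.

Within a block, the Kullback–Leibler divergence between the two alternatives is at most $(2T/D')\Delta^2/2\le1/2$. By Pinsker's inequality, the worse arm is played with probability at least $1/4$ in every round. Thus
$$\mathbb E R(T)\ge T\Delta/4\ge C^{-1}\sqrt{\lambda_*DT}.$$
The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎
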